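# Sharp Bounds and Counterexamples for Batched Greedy Optimization with Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** The batched greedy strategy builds an independent set of a matroid by repeatedly adding the best feasible batch of a prescribed size. For polymatroid objectives, Liu, Zhang, Chong, and Pezeshki stated two guarantees in terms of the total batched curvature: a harmonic bound for general matroids and an exponential bound for uniform matroids. We study how far these bounds can be improved. For general matroids, we find the exact worst-case ratio whenever the batch size divides the rank. For uniform matroids, we show that a product formula gives the exact ratio whenever the rank is at least $(9+\sqrt{33})/4\approx3.686$ times the batch size, and that this constant cannot be lowered. The exponential bound is therefore correct and attained for four or more full batches. It is false for two full batches of any size at least 2, and for three full batches of any size at least 3. For two full batches, we determine the exact ratio that replaces it.

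**Keywords** Curvature · Greedy · Matroid · Submodular · Worst-case analysis

**Mathematics Subject Classification** 90C27 · 90C59

## 1 Introduction

Many problems of coverage, assignment, and sensor selection ask for an independent set of a matroid that maximizes a nondecreasing submodular function. The greedy strategy builds such a set one element at a time, and Conforti and Cornuéjols [3] gave tight bounds on its performance in terms of the total curvature. The *batched greedy strategy* [1, 4] spends more computation at each stage and adds the best feasible set of a given size.

Liu *et al.* [5, 6] introduced the *total batched curvature*, which measures diminishing returns on whole batches and never exceeds the total curvature. In terms of this parameter, they stated a harmonic bound for general matroids and an exponential bound for uniform matroids; see also the survey [7]. This raises the question of what the true worst-case ratios are.

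Our results, for polymatroid objectives and arbitrary tie-breaking, are as follows.

1. For general matroids whose rank is a multiple of the batch size, we determine the worst-case ratio. It depends only on the curvature and the number of batches, and it approaches the harmonic bound geometrically.
2. For uniform matroids whose rank is at least $(9+\sqrt{33})/4$ times the batch size, we determine the worst-case ratio without any divisibility assumption. It equals the exponential bound when the last batch is full, and is strictly larger otherwise. For every smaller quotient of rank by batch size greater than 1, some instance violates our formula.
3. The exponential bound is false as stated. A coverage problem with five sets contradicts it. For two full batches we give the exact ratio, for every batch size and curvature.

The difficulty is that a batch may lie partly inside an optimal solution. Batched curvature then controls the batch as a whole, but not the part outside the optimal solution, and that part may be entirely redundant. Our main observation is that the extra redundancy obtainable in this way is bounded by a single allowance for the whole run. The allowance matters when there are few batches and cannot be exploited when there are many.

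Section 2 gives definitions and reviews earlier work. Section 3 contains the bounds and the matching constructions. Section 4 presents concrete counterexamples and a numerical comparison, and Section 5 lists the cases that remain open.

## 2 Preliminaries

### 2.1 Polymatroid Set Functions and Batch Curvature

Let $(X,\mathcal I)$ be a matroid of rank $K$ on a finite set $X$. It is *uniform* if $\mathcal I$ consists of all sets with at most $K$ elements. A *polymatroid set function* is a nondecreasing submodular function $f:2^X\to\mathbb R$ with $f(\emptyset)=0$. We write $\varrho_T(A)=f(A\cup T)-f(A)$. For a polymatroid set function, $\varrho_T(A)$ is nonincreasing in $A$ and subadditive in $T$.

The *total $k$-batch curvature* [5, 6] is
$$c_k=\max\Big\{1-\frac{\varrho_I(X\setminus I)}{f(I)}:\ |I|=k,\ f(I)>0\Big\}.$$
Thus $c_1$ is the total curvature of [3]. Throughout, $c\in(0,1]$ is a parameter, and $c_k\le c$ means that
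$$\varrho_I(X\setminus I)\ge(1-c)f(I)\qquad\text{whenever }|I|=k.\tag{1}$$
It is proved in [6] that $c_k$ is nonincreasing in $k$. That result is not affected by our counterexamples.

### 2.2 Review of Previous Work

The problem is to maximize a polymatroid set function $f$ over $\mathcal I$. Let $O$ be an optimal solution and $S$ a solution of the greedy strategy with batch size $k$. Write $K=kl+m$ with integers $l\ge0$ and $0<m\le k$.

For $k=1$, the ratio $f(S)/f(O)$ is at least $1/2$ on general matroids [2] and at least $1-(1-1/K)^K$ on uniform matroids [1]. Conforti and Cornuéjols [3] sharpened these bounds to $1/(1+c_1)$ and $(1-(1-c_1/K)^K)/c_1$. Other polynomial-time algorithms achieve $1-c_1/e-\varepsilon$, which is optimal in the value oracle model [8].

For general $k$, Liu *et al.* [6] state the *harmonic bound* $1/(1+c_k)$ for all matroids. For uniform matroids, they state the *exponential bound*
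$$\frac{f(S)}{f(O)}\ge\frac1{c_k}\left(1-\Big(1-\frac{c_k}{l+1}\,\frac mk\Big)\Big(1-\frac{c_k}{l+1}\Big)^l\right).\tag{2}$$
The case $m=k$ appears in [5], and the case $c_k=1$ is a theorem of Nemhauser *et al.* [1]. The proof of (2) uses $\varrho_J(O\cup S')\ge\varrho_J(X\setminus J)$, where $J$ is a greedy batch and $S'$ is the union of the earlier batches. This inequality can fail when $J$ meets $O$. We use neither bound of [6] in our proofs.

A different rule, also called batch greedy, adds the elements with the largest *individual* gains. Sakaue [9] and Jagalur-Mohan and Marzouk [10] gave product-form bounds for it. Neagu *et al.* [11] found its exact worst case in terms of elementwise curvatures. Those results concern neither the best-batch rule nor the parameter $c_k$.

### 2.3 Properties of Submodular Functions

Given an ordering of a set $Z\subseteq X$, its *increment vector* $v$ assigns to each $j\in Z$ the gain of $j$ over the set of its predecessors. We write $v(T)=\sum_{j\in T}v(j)$, so that $v(Z)=f(Z)$. The following two facts about polymatroid set functions are standard; see [12] and [13], respectively.

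**Lemma 2.1** *Every increment vector $v$ on $Z$ satisfies $\varrho_I(X\setminus I)\le v(I)\le f(I)$ for $I\subseteq Z$.*

*Proof* For $j\in I$, let $I_j$ be the set of its predecessors in $I$. The set of all its predecessors contains $I_j$ and is contained in $(X\setminus I)\cup I_j$. Apply submodularity and sum over $j\in I$. ∎

**Lemma 2.2** *If $T\ne\emptyset$ is disjoint from $A$ and $0\le s\le|T|$, then some $T'\subseteq T$ with $|T'|=s$ satisfies $\varrho_{T'}(A)\ge\frac{s}{|T|}\varrho_T(A)$.*

*Proof* Add the elements of $T$ to $A$ in any order and keep the $s$ elements with the largest gains. Omitting the others does not decrease these gains. ∎

## 3 Main Results

We first define the worst-case ratios. We then treat general matroids and uniform matroids, and finally the instances that arise when there are few batches.

### 3.1 Worst-Case Ratios of the $k$-Batch Greedy Strategy

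The strategy is optimal when $k=K$, so we assume $1\le k<K$. Put $k_1=\dots=k_l=k$ and $k_{l+1}=m$. Starting from $S^0=\emptyset$, stage $i$ chooses a set $J_i$ of largest gain among all $J\subseteq X\setminus S^{i-1}$ with $|J|=k_i$ and $S^{i-1}\cup J\in\mathcal I$. It then sets $S^i=S^{i-1}\cup J_i$. Any resulting set $S=S^{l+1}$ is a *$k$-batch greedy solution*.

Let $\alpha_{\rm M}(K,k,c)$ be the infimum of $f(S)/f(O)$ over all matroids of rank $K$, all polymatroid set functions with $c_k\le c$ and $f(O)>0$, and all $k$-batch greedy solutions. Define $\alpha_{\rm U}(K,k,c)$ in the same way over uniform matroids.

By monotonicity, we may take $|O|=K$. Split each batch into $A_i=J_i\cap O$ and $B_i=J_i\setminus O$, and put
$$a_i=|A_i|,\qquad b_i=|B_i|,\qquad x_i=\varrho_{A_i}(S^{i-1}),\qquad z_i=\varrho_{B_i}(S^{i-1}\cup A_i).$$
The gain at stage $i$ is $g_i=x_i+z_i$.

### 3.2 Performance Bounds for General Matroids

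The following lemma is a version of the exchange argument in [2, 3, 6] that keeps track of partial overlaps.

**Lemma 3.1** *There is a partition $C_1,\dots,C_{l+1}$ of $O$ such that $|C_i|=k_i$, $A_i\subseteq C_i$, $C_i\cap S^{i-1}=\emptyset$, and $\varrho_{C_i}(S^{i-1})\le g_i$.*

*Proof* We work backward from $i=l+1$. Suppose that the sets $C_j$ with $j>i$ have been chosen, and let $O'$ be the rest of $O$. Then $|O'|=|S^i|$. Moreover $A_i\subseteq O'$, because the chosen sets avoid $S^i$. Augment the independent set $S^{i-1}\cup A_i$ from $O'$ to size $|S^i|$, and let $C_i$ consist of $A_i$ and the added elements. Then $C_i$ is a candidate at stage $i$, so its gain is at most $g_i$. ∎

**Proposition 3.1** *If $c_k\le c$, then for $0\le i\le l$,*
$$f(O)\le(1+c)f(S^i)+\sum_{j>i}\varrho_{C_j}(S^i).\tag{3}$$

*Proof* Let $j\le i$. By (1),
$$\varrho_{B_j}(X\setminus B_j)=\varrho_{J_j}(X\setminus J_j)-\varrho_{A_j}(X\setminus J_j)\ge(1-c)g_j-x_j=z_j-cg_j.$$
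Adding $B_1,\dots,B_i$ to $O$ therefore gives
$$f(O\cup S^i)\ge f(O)+\sum_{j\le i}z_j-cf(S^i).$$
On the other hand, $\varrho_{C_j}(S^i)\le\varrho_{C_j}(S^{j-1}\cup A_j)=\varrho_{C_j}(S^{j-1})-x_j\le z_j$. Hence
$$f(O\cup S^i)\le f(S^i)+\sum_{j\le i}z_j+\sum_{j>i}\varrho_{C_j}(S^i).$$
The two estimates together give (3). ∎

**Theorem 3.1** *For all $k<K$ and $c\in(0,1]$, we have $\alpha_{\rm M}(K,k,c)\ge1/(1+c)$. If $K=Lk$ for an integer $L\ge2$, then*
$$\alpha_{\rm M}(K,k,c)=H_L(c):=\frac{1-(1-c)^L}{1+c-(1-c)^{L-1}}.$$

*Proof* Taking $i=l$ in (3) gives $f(O)\le(1+c)f(S^l)+g_{l+1}\le(1+c)f(S)$.

Now let $K=Lk$, $d=1-c$, and $\Sigma_n=1+d+\dots+d^{n-1}$, so that $H_L(c)=\Sigma_L/(1+\Sigma_{L-1})$. Since $H_L(1)=1/2$, we may assume $d>0$ for the lower bound. Every $C_j$ has $k$ elements, so (1) gives
$$d\,f(C_j)\le\varrho_{C_j}(X\setminus C_j)\le\varrho_{C_j}(S^{j-1})\le g_j.$$
In (3), bound the term $j=i+1$ by $g_{i+1}$ and each later term by $g_j/d$. After multiplication by $d$, this yields
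$$d\,f(O)\le f(S)+c\big(d\,f(S^i)-f(S^{i+1})\big),\qquad0\le i\le L-1.$$
Multiply by $d^{L-1-i}$ and sum. The last terms telescope, and we obtain
$$d\,\Sigma_Lf(O)\le(\Sigma_L-c)f(S)=d(1+\Sigma_{L-1})f(S).$$

For the upper bound, we use $k$ copies of a chain of the kind used in [3] to show that $1/(1+c_1)$ is tight. One chain has elements $y_i,o_i$ for $1\le i\le L$, and at most one element of each pair $\{y_i,o_i\}$ may be chosen. Give weight 1 to $o_1$, and weight $d^{i-1}$ to $y_i$ and (for $i<L$) to $o_{i+1}$, with $d^0=1$. The value of a set is its weight, minus $cd^{i-1}$ for each pair $\{y_i,o_{i+1}\}$ that it contains. Summing over the copies gives a polymatroid set function on a partition matroid, with $c_k\le c_1\le c$.

After all copies of $y_1,\dots,y_{i-1}$ have been chosen, each available element gains at most $d^{i-1}$. The $k$ copies of $y_i$ thus form a best batch. This run has value $k\Sigma_L$, while the elements $o_i$ form a feasible set of value $k(1+\Sigma_{L-1})$. ∎

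**Remark 3.1** For fixed $c$, the difference $H_L(c)-1/(1+c)$ is $O((1-c)^{L-1})$. If $m<k$ and $l\ge2$, we may add $m$ unconstrained elements of value zero to the instance with $l$ batches. This gives $1/(1+c)\le\alpha_{\rm M}(K,k,c)\le H_l(c)$.

### 3.3 Performance Bounds for Uniform Matroids

The following proposition extends the curvature inequality from sets of size $k$ to sets of every size, at the price of one parameter. A small set may fall short of the inequality, but then every large set exceeds it.

**Proposition 3.2** *Let $c_k\le c$, and let $p$ and $v$ be increment vectors of two orderings of a set $Z$ with $|Z|>k$. Then*
$$p(I)\ge(1-c)v(I)\qquad\text{for all }I\subseteq Z\text{ with }|I|=k.\tag{4}$$
*Moreover, there is a number $\tau$ with $0\le\tau\le cf(Z)/(|Z|-k)$ such that*
$$p(T)\ge(1-c)v(T)-\tau(k-|T|)\qquad\text{for all }T\subseteq Z.\tag{5}$$

*Proof* Inequality (4) follows from (1) and Lemma 2.1. Put $\delta=(1-c)v-p$. Let $I$ consist of $k$ elements with the largest values of $\delta$, and let $-\tau$ be the smallest of these values. Since $\delta(I)\le0$, we have $\tau\ge0$.

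The function $\delta+\tau$ is nonnegative on $I$ and nonpositive elsewhere. Therefore $\delta(T)+\tau|T|\le\delta(I)+\tau k\le\tau k$, which is (5). Taking $T=Z$, where $\delta(Z)=-cf(Z)$, gives the upper bound on $\tau$. ∎

For the rest of this subsection, the matroid is uniform and $f$ is scaled so that $f(O)=K$. We take $Z=O\cup S^l$. The vector $p$ comes from an ordering by blocks $O,B_1,\dots,B_l$, and $v$ comes from an ordering by blocks $A_1,B_1,\dots,A_l,B_l,O\setminus S^l$. In particular, $v(B_i)=z_i$. For $0\le i\le l$, put
$$n_i=K-ik,\qquad b^i=b_1+\dots+b_i,\qquad r_i=|O\setminus S^i|=n_i+b^i.$$

**Proposition 3.3** *We have $f(S)\ge Kf(Z)/|Z|$.*

*Proof* For $1\le i\le l+1$, Lemma 2.2 applied to $Z\setminus S^{i-1}$ gives
$$f(Z)-f(S^i)\le\frac{|Z|-|S^i|}{|Z|-|S^{i-1}|}\big(f(Z)-f(S^{i-1})\big).$$
Applying these inequalities in turn gives $f(Z)-f(S)\le(1-K/|Z|)f(Z)$. ∎

Call a real sequence $u_0,\dots,u_l$ *$\tau$-admissible* if $u_0=1$ and
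$$r_iu_i+\sum_{j=1}^i(a_j+cb_j)u_{j-1}+\tau(k-b^i)\le K,\qquad1\le i\le l.\tag{6}$$
One may think of $u_i$ as a target gain per element at stage $i+1$. The next lemma shows that the targets are met in total. Runs that meet the optimal solution were handled under elementwise curvature in [3, 11, 14]. Here we need a comparison that also carries $\tau$.

**Lemma 3.2** *If (5) holds and $u$ is $\tau$-admissible, then $f(S)\ge\sum_{i=0}^lk_{i+1}u_i$.*

*Proof* Put $W_i=\varrho_O(S^i)$. By Lemma 2.2 and the greedy choice, for $1\le i\le l$,
$$x_i+z_i\ge\frac{k}{r_{i-1}}W_{i-1},\qquad z_i\ge\frac{b_i}{r_i}(W_{i-1}-x_i),\qquad g_{l+1}\ge\frac m{r_l}W_l.\tag{7}$$
The middle inequality compares $J_i$ with the batches formed by $A_i$ and $b_i$ elements of $O\setminus S^i$.

Define the deviations $\xi_i=x_i-a_iu_{i-1}$ and $\zeta_i=z_i-b_iu_{i-1}$, and the sums
$$G_i=\sum_{j\le i}(\xi_j+\zeta_j),\qquad D_i=\sum_{j\le i}(\xi_j+c\zeta_j).$$
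We have $W_i=K+p(B_1\cup\dots\cup B_i)-f(S^i)$. For $i\ge1$, inequalities (5) and (6) therefore give
$$W_i\ge K-\sum_{j\le i}(x_j+cz_j)-\tau(k-b^i)\ge r_iu_i-D_i.\tag{8}$$
For $i=0$, we have $W_0=r_0u_0-D_0$.

We claim that
$$G_i\ge\frac{n_i}{r_i}\max\{D_i,0\},\qquad0\le i\le l.\tag{9}$$
This is clear for $i=0$. Assume it for $i-1$, and put
$$\eta=\frac{\max\{D_{i-1},0\}}{r_{i-1}},\qquad\xi=\xi_i+a_i\eta,\qquad\zeta=\zeta_i+b_i\eta.$$
Then $W_{i-1}\ge r_{i-1}(u_{i-1}-\eta)$. Since $r_{i-1}-a_i=r_i$, the first two inequalities of (7) give
$$\xi+\zeta\ge0,\qquad\zeta\ge-\frac{b_i}{r_i}\xi.$$
The induction hypothesis and the definitions give
$$G_i\ge n_i\eta+\xi+\zeta\ge0,\qquad D_i\le r_i\eta+\xi+c\zeta.$$
It therefore suffices to show that $\xi+\zeta\ge(n_i/r_i)(\xi+c\zeta)$. If $\zeta\ge0$, this follows from $\xi+\zeta\ge\max\{\xi+c\zeta,0\}$ and $n_i\le r_i$. If $\zeta<0$, then $\xi>0$, and $r_i\ge n_i+b_i$ gives
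$$\xi+\zeta\ge\Big(1-\frac{b_i}{r_i}\Big)\xi\ge\frac{n_i}{r_i}\xi\ge\frac{n_i}{r_i}(\xi+c\zeta).$$
This proves (9).

Finally, $n_l=m$, so (7)–(9) give
$$f(S)\ge k\sum_{i<l}u_i+G_l+mu_l-\frac m{r_l}D_l\ge\sum_{i=0}^lk_{i+1}u_i.\qquad∎$$

With $q=1-ck/K$, define the *product formula*
$$E(K,k,c):=\frac1c\left(1-\Big(1-\frac{ck}K\Big)^l\Big(1-\frac{cm}K\Big)\right)=\frac1K\sum_{i=0}^lk_{i+1}q^i.\tag{10}$$

**Theorem 3.2** *For all $k<K$ and $c\in(0,1]$,*
$$\min\Big\{E(K,k,c),\ \frac{K-k}{K-k+ck}\Big\}\le\alpha_{\rm U}(K,k,c)\le E(K,k,c).$$

*Proof* We begin with the lower bound. Take $\tau$ from Proposition 3.2. By Proposition 3.3 and $|Z|\ge K$,
$$\tau\le\frac{cf(S)}K\cdot\frac{|Z|}{|Z|-k}\le\frac{cf(S)}{K-k}.\tag{11}$$
We exhibit two admissible sequences and interpolate between them.

First, $u_i=q^i$ is $0$-admissible. Indeed, $a_j+cb_j=ck+(1-c)a_j$ and $Kq^i+ck\sum_{j=1}^iq^{j-1}=K$. The left side of (6) thus equals
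$$K-\sum_{j=1}^ia_j\big(q^i-(1-c)q^{j-1}\big).$$
This is at most $K$, because $q^i\ge1-cik/K\ge1-c$.

Second, put $\tau^*=\max\{c,\tau\}$ and $u=1-k\tau^*/(K-k)$. The sequence $1,u,\dots,u$ is $\tau^*$-admissible, because the left side of (6) equals
$$Ku+(a_1+cb_1)(1-u)+k\tau^*+(cu-\tau^*)b^i\le Ku+k(1-u)+k\tau^*=K.$$
For this sequence, $\sum_ik_{i+1}u_i=K-k\tau^*$.

Condition (6) is affine jointly in the sequence and in $\tau$, and $0\le\tau\le\tau^*$. Hence a convex combination of the two sequences is $\tau$-admissible. By Lemma 3.2, either $f(S)\ge KE(K,k,c)$ or $f(S)\ge K-k\tau^*$.

Suppose that the latter holds. If $\tau^*=\tau$, then (11) gives $f(S)\ge K(K-k)/(K-k+ck)$. If $\tau^*=c$, the same conclusion follows from
$$(K-ck)(K-k+ck)=K(K-k)+c(1-c)k^2.$$

For the upper bound, we adapt the tight instances of [1, 3]. Let $X$ be the disjoint union of a set $O$ of size $K$ and sets $Y_1,\dots,Y_l$ of size $k$. Put
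$$y(T)=\sum_{i=1}^lq^{i-1}|T\cap Y_i|,\qquad f(T)=y(T)+|T\cap O|\Big(1-\frac cKy(T)\Big).$$
As $T$ grows, the gain of an element of $Y_i$ decreases from $q^{i-1}$ to $(1-c)q^{i-1}$. The gain of an element of $O$ decreases from 1 to $q^l\ge1-c$. So $f$ is a polymatroid set function with $c_k\le c_1\le c$.

After $Y_1,\dots,Y_{i-1}$ have been chosen, every remaining element gains at most $q^{i-1}$, so $Y_i$ is a best batch. The last batch gains $mq^l$. Thus $f(S)=KE(K,k,c)$, while $f(O)=K$. ∎

**Remark 3.2** Under the stronger assumption $c_1\le c$, inequality (5) holds with $\tau=0$. The same proof then shows that $E(K,k,c)$ is the exact worst-case ratio for all $k<K$. The exceptions found below are therefore specific to batched curvature.

### 3.4 Uniform Matroids with Few Batches

We now construct instances whose first batch lies partly inside the optimal solution. Fix an integer $1\le b\le k$ and reals $0<\nu\le b$ and $w\ge1$. Let $X$ be the disjoint union of sets $A$, $B$, and $R$ of sizes $k-b$, $b$, and $r=K-k+b$. Define
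$$f(T)=w|T\cap A|+\beta+\gamma-\frac{\nu\beta\gamma}{br},\qquad\text{where }\beta=|T\cap B|,\ \gamma=|T\cap R|,\tag{12}$$
and put $F=f(A\cup B)=w(k-b)+b$. The elements of $B$ overlap those of $R$, and the additive elements of $A$ dilute the curvature of the batch $A\cup B$.

**Proposition 3.4** *The function (12) is a polymatroid set function. On the uniform matroid of rank $K$, it has a $k$-batch greedy solution with*
$$1-\frac{f(S)}{f(O)}=\frac{(K-k)\nu}{r(F+K-k)}.\tag{13}$$
*It satisfies $c_k\le c$ under either of the following conditions:*

a. *$w=1$ and $\nu\le ck$;*

b. *$\nu\le cF$, $\ \nu\le cr$, and $\nu\big(r-(1-c)(k-b)\big)\le ckr$.*

*Proof* The gains of single elements are nonincreasing, and they are nonnegative because $\nu\le b\le r$. The values of $A\cup B$ and $A\cup R$ are the sums of the $k$ and the $K$ largest singleton values, respectively. So $A\cup B$ is a best first batch, and $A\cup R$ is optimal with value $F+K-k$. After the first batch, every chosen element gains $1-\nu/r$. This proves (13).

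For a set $T$ of size $k$, direct substitution shows that $(1-c)f(T)-\varrho_T(X\setminus T)$ equals
$$\Psi(\beta,\gamma)=\nu\Big(\frac\beta b+\frac\gamma r-(2-c)\frac{\beta\gamma}{br}\Big)-c\big(wk-(w-1)(\beta+\gamma)\big).$$
We must show that $\Psi\le0$. The coefficient of $\nu$ is at most $1-(1-\beta/b)(1-\gamma/r)\le1$, which settles condition a.

For condition b, note that $(\beta,\gamma)$ lies in the parallelogram $0\le\beta\le b$, $b\le\beta+\gamma\le k$. The function $\Psi$ is affine in $\gamma$ and convex along each line on which $\beta+\gamma$ is constant. Its maximum over the parallelogram is therefore at a vertex. The three inequalities of condition b state that $\Psi\le0$ at $(b,0)$, $(0,k)$, and $(b,k-b)$. Finally, $\Psi(0,b)\le\Psi(b,0)$. ∎

To compare these instances with the product formula, put $\kappa=K/k$ and
$$\sigma=\sum_{i<j}\frac{k_ik_j}{K^2}.$$
The number $\sigma$ depends only on $\kappa$. The following estimate is proved in Appendix A.

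**Lemma 3.3** *For $c\in(0,1]$, we have $1-\sigma c\le E(K,k,c)\le1/(1+\sigma c)$.*

**Theorem 3.3** *Let $\kappa^*=(9+\sqrt{33})/4$.*

a. *If $K\ge\kappa^*k$, then $\alpha_{\rm U}(K,k,c)=E(K,k,c)$ for every $c\in(0,1]$.*

b. *For every rational $\kappa$ with $1<\kappa<\kappa^*$, there are $K$, $k$, and $c$ with $K/k=\kappa$ and $\alpha_{\rm U}(K,k,c)<E(K,k,c)$.*

*Proof* On the intervals $(1,2]$, $[2,3]$, and $[3,4]$, we have, respectively,
$$\sigma=\frac{\kappa-1}{\kappa^2},\qquad\sigma=\frac{2\kappa-3}{\kappa^2},\qquad\sigma=\frac{3\kappa-6}{\kappa^2}.$$
On $[3,4]$, the inequality $\sigma\ge1/(\kappa-1)$ is equivalent to $2\kappa^2-9\kappa+6\ge0$, that is, to $\kappa\ge\kappa^*$. It also holds for $\kappa\ge4$, where
$$\sigma=\frac12\Big(1-\sum_i\frac{k_i^2}{K^2}\Big)\ge\frac12\Big(1-\frac1\kappa\Big)\ge\frac38.$$
Thus, for $\kappa\ge\kappa^*$, Lemma 3.3 gives
$$E(K,k,c)\le\frac1{1+c/(\kappa-1)}=\frac{K-k}{K-k+ck}.$$
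Statement a now follows from Theorem 3.2.

For statement b, take $b=\nu=1$ in (12), so that $r=K-k+1$, and let $k\to\infty$ with $K=\kappa k$. By Lemma 3.3, it suffices to choose $w$ and $c$ so that $c_k\le c$ and the loss (13), divided by $c$, has a limit greater than $\sigma$.

If $1<\kappa<3$, take $w=1$ and $c=1/k$. Condition a of Proposition 3.4 holds, and the limit is $1/\kappa>\sigma$.

If $3\le\kappa<\kappa^*$ and $k\ge2$, take
$$c=\frac{r-k+1}{kr-k+1},\qquad F=\frac1c.\tag{14}$$
Then $F\ge k$, so this value of $F$ corresponds to some $w\ge1$. The first and third inequalities of condition b hold with equality. The second holds because $r\ge2k+1$. Since $c(K-k)\to\kappa-2$, the loss divided by $c$ is
$$\frac{K-k}{r\,(1+c(K-k))}\longrightarrow\frac1{\kappa-1}>\sigma.\qquad∎$$

**Remark 3.3** The right side of (2) equals $E(K,k,c_k)$ when $m=k$. It is strictly smaller when $m<k$, because then $K<k(l+1)$. Hence, for $K\ge\kappa^*k$, Theorem 3.3 proves (2) and gives its best possible improvement. For $3\le\kappa<\kappa^*$, the instances (14) show that the coefficient $1/(\kappa-1)$ of $c$ in the lower bound of Theorem 3.2 cannot be reduced uniformly in $k$.

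**Remark 3.4** The bound (2) is not monotone in $k$, as observed in [6]. The product formula is monotone. Increasing $k$ replaces the vector of batch sizes by one that majorizes it, and $\log(1-ct)$ is concave in $t$, so $E$ is nondecreasing in $k$. By (10), it is also nonincreasing in $c$. Thus the guarantee $E(K,k,c_k)$ is nondecreasing over all $k\le K/\kappa^*$, whether or not $k$ divides $K$.

For two full batches, the family (12) contains a worst instance for every $k$ and $c$. For $0<t\le1$, define
$$\Lambda_c(t)=\min\left\{\frac t{2(1+t)},\ \frac{ct}{(1+t)(c+t)},\ \frac c{2+t},\ \frac c{1+c+(3-c)t}\right\}.$$

**Theorem 3.4** *For every $k\ge1$ and $c\in(0,1]$,*
$$\alpha_{\rm U}(2k,k,c)=1-\max_{b\in\{1,\dots,k\}}\Lambda_c(b/k).$$

*Proof* For $1\le b\le k$, put $r=k+b$ and $Q=r-(1-c)(k-b)=2b+c(k-b)$, so that $ck\le Q\le r$. Define
$$\nu_b=\min\Big\{b,\ cr,\ \frac{ckr}Q\Big\},\qquad\varphi(s)=\frac{ks}{r(k+s/c)}.$$
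The function $\varphi$ is increasing for $s\ge0$. Its values at $b$, $cr$, and $ckr/Q$ are the last three terms of $\Lambda_c(b/k)$. Hence
$$\Lambda_c(b/k)=\min\{b/(2r),\ \varphi(\nu_b)\}.\tag{15}$$

Consider any instance, and write $A=A_1$, $B=B_1$, $b=b_1$, and $R=O\setminus A$. If $b=0$ or $\varrho_R(A)=0$, then $S$ is optimal. Otherwise, scale $f$ so that $\varrho_R(A)=|R|=r$, and define $h$ and $\nu$ by
$$\varrho_B(A)=b+h,\qquad\varrho_R(A\cup B)=r-\nu.$$
Lemma 2.2 and the greedy choice give $h\ge0$ and $g_2\ge k(r-\nu)/r$. Since $f(O)-f(J_1)=k-h$, we obtain
$$f(O)-f(S)\le\frac{k\nu}r-h=\frac{k\nu'}r,\qquad\text{where }\nu'=\nu-\frac{hr}k.\tag{16}$$

We have $\varrho_B(O)=b+h-\nu\ge0$, so the right side of (16) is at most $b(k-h)/r$. Also $f(J_1)\ge f(O)/2$ by Lemma 2.2, so $k-h\le f(O)/2$. The relative loss is therefore at most $b/(2r)$.

For the other term of (15), let $p$ and $v$ be the increment vectors of orderings by blocks $A,R,B$ and $A,B,R$. Then
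$$p(A)=v(A),\qquad p(B)=b+h-\nu,\qquad v(B)=b+h,\qquad p(R)=r,\qquad v(R)=r-\nu.$$
We apply (4) in three ways.

- Taking $I=A\cup B$ gives $\nu\le cf(J_1)$.
- Exchanging $p$ and $v$ and averaging over the $k$-element subsets of $R$ gives $\nu\le cr$.
- Averaging over the sets formed by $B$ and $k-b$ elements of $R$ gives $\nu Q\le c(k+h)r$.

The last two inequalities, together with $\nu\le b+h$, $r\ge k$, and $Q\ge ck$, imply $\nu'\le\nu_b$. The first implies $f(O)\ge\nu/c+k-h\ge k+\nu'/c$. If $\nu'\le0$, there is no loss. Otherwise, (16) bounds the relative loss by $\varphi(\nu')\le\varphi(\nu_b)$. So the relative loss is at most $\Lambda_c(b/k)$.

Conversely, given $b$, use (12) with $\nu=\nu_b$ and $F=\max\{k,\nu_b/c\}$. This choice is possible also for $b=k$, where $\nu_b=ck$. Condition b of Proposition 3.4 holds. If $b\le ck$, then $\nu_b=b$ and the loss (13) is $b/(2r)$. If $b\ge ck$, then $\nu_b\ge ck$ and the loss is $\varphi(\nu_b)$. In both cases it is at least $\Lambda_c(b/k)$. ∎

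**Remark 3.5** For $K=2k$, the exponential bound (2) is $1-c/4=1-\Lambda_c(1)$. It is valid on the class $c_k\le c$ if and only if
$$c\ge\frac{2k-2}{2k-1}.$$
Indeed, under this condition the first term of $\Lambda_c(t)$ is at most $c/4$ for all $t\le1-1/k$. If the condition fails, then $t=1-1/k$ satisfies $c(1+t)<2t$, and all four terms exceed $c/4$.

**Remark 3.6** The limiting bound $(1-e^{-c})/c$ remains valid when $K=2k$ or $K\ge3k$. For $K=2k$, the first and third terms show that $\Lambda_c(t)\le c/(2+c)$. For $K\ge3k$, Theorem 3.2 gives a ratio of at least $\min\{E,2/(2+c)\}$. Both $E$ and $2/(2+c)$ are at least $(1-e^{-c})/c$.

## 4 Examples

We give concrete counterexamples with two and three batches, and then compare the product formula with (2).

### 4.1 Maximum Coverage with Two Batches

Let $K=4$ and $k=2$, and let $f$ count the points covered by a selection from
$$T_1=\{1,2,3\},\quad T_2=\{4,5,6\},\quad T_3=\{7,8,9\},\quad T_4=\{10,11,12\},\quad T_5=\{1,4,7\}.$$
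Up to symmetry, there are four pairs.

| $I$ | $f(I)$ | $\varrho_I(X\setminus I)$ | $1-\varrho_I(X\setminus I)/f(I)$ |
|---|---|---|---|
| $\{T_4,T_5\}$ | 6 | 3 | $1/2$ |
| $\{T_1,T_5\}$ | 5 | 3 | $2/5$ |
| $\{T_1,T_2\}$ | 6 | 4 | $1/3$ |
| $\{T_1,T_4\}$ | 6 | 5 | $1/6$ |

Thus $c_2=1/2$, and (2) promises a ratio of $7/8$. However, $\{T_4,T_5\}$ is a best first batch, and any second batch adds four points. The strategy covers 10 points, while the optimum covers 12. The ratio is $5/6<7/8$. By Theorem 3.4, this is the worst case for these parameters.

The failure does not depend on ties. Adding a private point of small positive weight to each of $T_4$ and $T_5$ makes the best first batch unique, and the violation persists by continuity.

### 4.2 Three Batches

For $K=3k$, the right side of (2) is $1-c_k/3+c_k^2/27$, which is decreasing in $c_k$. The instance (14) has
$$c_k\le c=\frac{k+2}{2k^2+1},\qquad1-\frac{f(S)}{f(O)}=c\cdot\frac{2k(2k^2+1)}{(2k+1)^3}.$$
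For $k\ge4$, the last fraction exceeds $1/3$, because $6k(2k^2+1)-(2k+1)^3=4k^2(k-3)-1>0$. For $k=3$, we have $c=5/19$, and the ratio is $313/343<0.913$, whereas (2) promises more than $0.914$. So (2) fails with three batches for every $k\ge3$.

### 4.3 A Short Last Batch

Let $K=20$ and $c=1/2$. Theorem 3.3 applies for $k\le5$ and gives the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Exponential bound (2) | 0.7946 | 0.8025 | 0.7790 | 0.8190 | 0.8276 |
| Exact worst-case ratio | 0.7946 | 0.8025 | 0.8098 | 0.8190 | 0.8276 |

The drop of (2) at $k=3$ does not reflect the worst-case behavior of the strategy.

## 5 Perspectives and Open Problems

For uniform matroids, we have not determined the exact ratio in general when $k<K<\kappa^*k$ and $K\ne2k$. Theorem 3.2 bounds it from both sides, and Proposition 3.4 gives further upper bounds. It would be interesting to know whether, as $k\to\infty$ with $K/k$ fixed, our two families of instances always contain a worst case.

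For general matroids, the exact ratio remains open when $k$ does not divide $K$. The curvature inequality does not apply directly to the short last batch. For $l\ge2$, Remark 3.1 confines the ratio to an interval whose length decreases geometrically in $l$.

## 6 Conclusions

We determined the worst-case ratio of the batched greedy strategy in terms of the total batched curvature in three settings: general matroids with full batches, uniform matroids with $K/k\ge(9+\sqrt{33})/4$, and uniform matroids with two full batches. The harmonic bound is valid and becomes tight as the number of batches grows. The exponential bound is exact for four or more full batches, but it can fail for two or three.

## Appendix A Estimates for the Product Formula

*Proof of Lemma 3.3* Put $t_i=k_i/K$, so that $\sum_it_i=1$ and $cE=1-\prod_i(1-ct_i)$. Let $\sigma_3=\sum_{h<i<j}t_ht_it_j$. The Bonferroni inequalities give
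$$1-\sigma c\le E\le1-\sigma c+\sigma_3c^2.$$
With $P_j=\sum_it_i^j$, we have $2\sigma=1-P_2$ and $6\sigma_3=1-3P_2+2P_3$. Since $P_2^2\ge P_4$,
$$4\sigma^2-6\sigma_3=P_2-2P_3+P_2^2\ge\sum_it_i^2(1-t_i)^2\ge0.$$
Together with $\sigma\le1/2$, this gives $\sigma_3(1+\sigma c)\le\sigma^2$. Therefore
$$E\,(1+\sigma c)\le1-\sigma^2c^2+\sigma_3c^2(1+\sigma c)\le1.\qquad∎$$

## References

1. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions—I. Math. Program. **14**, 265–294 (1978)
2. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions—II. Math. Program. Stud. **8**, 73–87 (1978)
3. Conforti, M., Cornuéjols, G.: Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. Discrete Appl. Math. **7**, 251–274 (1984)
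4. Hausmann, D., Korte, B., Jenkyns, T.A.: Worst case analysis of greedy type algorithms for independence systems. Math. Program. Stud. **12**, 120–131 (1980)
5. Liu, Y., Zhang, Z., Chong, E.K.P., Pezeshki, A.: Performance bounds for the $k$-batch greedy strategy in optimization problems with curvature. In: Proc. American Control Conf., pp. 7177–7182 (2016). arXiv:1509.08516
6. Liu, Y., Zhang, Z., Chong, E.K.P., Pezeshki, A.: Performance bounds with curvature for batched greedy optimization. J. Optim. Theory Appl. **177** (2018). arXiv:1605.03628
7. Liu, Y., Chong, E.K.P., Pezeshki, A., Zhang, Z.: Submodular optimization problems and greedy strategies: A survey. arXiv:1905.03308 (2019)
8. Sviridenko, M., Vondrák, J., Ward, J.: Optimal approximation for submodular and supermodular optimization with bounded curvature. In: Proc. 26th ACM-SIAM Symp. on Discrete Algorithms, pp. 1134–1148 (2015)
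9. Sakaue, S.: On maximization of weakly modular functions: Guarantees of multi-stage algorithms, tractability, and hardness. In: Proc. AISTATS (2020)
10. Jagalur-Mohan, J., Marzouk, Y.: Batch greedy maximization of non-submodular functions: Guarantees and applications to experimental design. J. Mach. Learn. Res. **22** (2021). arXiv:2006.04554
11. Neagu, R.-M., Pemmaraju, S., Adhikari, B.: Unified weakly modular function guarantees. arXiv:2612.22912 (2026)
12. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach (1970)
13. Lee, J., Sviridenko, M., Vondrák, J.: Submodular maximization over multiple matroids via generalized exchange properties. Math. Oper. Res. **35**, 795–806 (2010)
14. Bian, A.A., Buhmann, J.M., Krause, A., Tschiatschek, S.: Guarantees for greedy maximization of non-submodular functions with applications. In: Proc. ICML (2017). arXiv:1703.02100
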